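# Online Energy Generation Scheduling for Microgrids with Identical Slow-Responding Generators: A Sharp Look-ahead Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid must commit its local generators before it knows the future demands and prices. For fast-responding generators, the CHASE algorithm of Lu, Tu, Chau, Chen and Lin is 3-competitive at every price level. For generators with ramping limits and minimum on/off periods, their guarantee grows with the peak price, and they left the best achievable ratio open.

We study this general problem for any number of identical generators with an exact look-ahead window of $\omega$ slots. We show that a price-independent competitive ratio exists if and only if $\omega\ge\omega^*=T_{\rm off}+K_{\rm up}-2$, where $T_{\rm off}$ is the minimum off period and $K_{\rm up}$ is the ramp-up time. Suppose that a startup costs at least as much as idling for $T_{\rm off}-1$ slots. Then at $\omega^*$ we obtain the ratio 31 for every fleet, and the ratio 3 for a single generator. With longer windows, our bound tends to 3 for every fleet. No constant below 3 is possible for deterministic algorithms. When startups are cheap, we show that a universal constant can require a window *quadratic* in $T_{\rm off}$. For an explicit class of fleets, we determine the optimal ratio at every window size up to absolute constant factors.

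## 1 Introduction

A microgrid serves electricity and heat demands from local co-generation units and from external suppliers. Renewable sources make its net demand hard to forecast beyond a short window. Lu et al. [13] therefore formulated generation scheduling as an online problem, the Microgrid Cost Minimization Problem (**MCMP**). Their algorithm CHASE has ratio at most 3 when generators can switch and ramp freely. This bound does not depend on the grid price, so it protects the operator during price spikes.

The full problem also has ramping limits and minimum on/off periods. For this *slow-responding* case, [13] adjusts the output of CHASE until it is feasible. The resulting bound grows linearly with the peak price $P_{\max}$. This growth is real whenever the ramp-up limit binds. The adjusted algorithm starts ramping only when a demand arrives, so it buys a fixed part of an isolated spike from the grid, however long its window is. Lu et al. ask whether CHASE can achieve the best competitive ratio in this case. Later work on the problem [14] uses the same adjustment.

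Slow generators raise two new challenges.

*Ramping couples the generators.* A spike can be met by a few generators that start early or by many that start late. The first choice wastes fuel, and the second wastes startups. The fleet no longer splits optimally into independent demand layers.

*Minimum periods create long memory.* A generator that cycles as fast as it is allowed can fall behind, but it cannot catch up. A small timing decision may therefore matter many cycles later.

### 1.1 Our Contributions

Let $\beta$ be the startup cost and $c_m$ the cost per slot of keeping a generator on. Let $K_{\rm up}$ and $K_{\rm dw}$ be the numbers of slots needed to ramp through the capacity $L$. Define

$$\theta=T_{\rm on}+\frac{\beta}{c_m},\qquad \mu=\max\Big\{1,\frac{T_{\rm on}+T_{\rm off}-1}{\theta}\Big\},\qquad \tau=\max\{T_{\rm on},T_{\rm off},K_{\rm up},K_{\rm dw}\}.$$

We have $\mu=1$ exactly when $\beta\ge c_m(T_{\rm off}-1)$. The case study in [13] meets this condition, with $\beta/c_m\approx 12.7$ hours and $T_{\rm off}=3$ hours. All our results concern $N$ identical generators and exact look-ahead.

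1. In Sec. 3, we show that a price-independent ratio exists if and only if $\omega\ge\omega^*=T_{\rm off}+K_{\rm up}-2$. Below this threshold, even randomized algorithms have ratio $\Omega(\sqrt{P_{\max}})$.

2. In Sec. 3.2, we obtain the ratio $1+2\mu$ at the threshold, both for a single generator and for fleets without ramping limits. For $\mu=1$ this is 3, the best possible deterministic constant.

3. In Sec. 3.3, we obtain the ratio $19+12\mu$ at the threshold for every fleet. For $\mu=1$ this is 31, regardless of $N$, the prices, the ramping rates and $T_{\rm on}$. The algorithm keeps one counter per generator.

4. In Sec. 4, we obtain the ratio $3+O\big(\sqrt{\tau/\omega}+T_{\rm off}^2/(\theta\omega)\big)$ for every fleet and every $\omega\ge8\tau$. The quadratic term cannot be removed. Suppose that $N\ge2$, the ramp-down limit is at most $L/2$, and $T_{\rm on}\ge2(K_{\rm up}+K_{\rm dw}-1)$. Then for all $\omega\ge\omega^*$ the optimal price-independent ratio, deterministic or randomized, is
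$$\Theta\Big(1+\frac{T_{\rm off}^2}{\theta(\omega+1)}\Big).$$

We charge every generator run in full, including any part outside the demand horizon. Under the boundary convention of [13], the upper bounds gain an additive constant (Sec. 2.2).

## 2 Problem Formulation

| Notation | Definition |
|---|---|
| $N$, $L$ | Number of generators, and capacity of each |
| $\beta\ge0$, $c_m>0$, $c_o>0$ | Cost per startup, per on-slot, and per unit of output |
| $T_{\rm on},T_{\rm off}\ge1$ | Minimum on and off periods (1 means no constraint) |
| $R_{\rm up},R_{\rm dw}\in(0,L]$ | Ramping limits ($L$ means no constraint) |
| $K_{\rm up}$, $K_{\rm dw}$, $R$ | $\lceil L/R_{\rm up}\rceil$, $\lceil L/R_{\rm dw}\rceil$, $\min\{R_{\rm up},R_{\rm dw}\}$ |
| $a(t)$, $h(t)$ | Net electricity demand and heat demand |
| $p(t)\in[0,P_{\max}]$, $c_g$ | External prices of electricity and heat |
| $\eta$ | Heat recovered per unit of output |

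*Table 1: Key notations.*

### 2.1 Model

**External Supply**: If the total local output in slot $t\in[1,T]$ is $q$, then the remaining demand costs

$$\varphi_t(q)=p(t)[a(t)-q]^+ + c_g[h(t)-\eta q]^+ .$$

We set $\varphi_t\equiv0$ outside $[1,T]$. Our upper bounds use only that $\varphi_t$ is nonnegative, continuous, convex and nonincreasing.

**Local Generators**: Generator $n$ has a status $y_n(t)\in\{0,1\}$ and an output $u_n(t)\in[0,Ly_n(t)]$, with

$$-R_{\rm dw}\le u_n(t)-u_n(t-1)\le R_{\rm up}.$$

A *run* is a maximal interval in which a generator is on. A *gap* is the interval between two consecutive runs of a generator. A schedule is *relaxed* if all its runs have at least $T_{\rm on}$ slots. It is *feasible* if, in addition, all its gaps have at least $T_{\rm off}$ slots.

### 2.2 Problem Definition

Write $x(t)=\sum_n y_n(t)$ and $U(t)=\sum_n u_n(t)$, and let $m$ be the total number of runs. **MCMP** asks for a feasible schedule that minimizes ${\rm Com}+{\rm Fuel}+{\rm Ext}$, where

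$${\rm Com}=\beta m+c_m\sum_t x(t),\qquad {\rm Fuel}=c_o\sum_t U(t),\qquad {\rm Ext}=\sum_t\varphi_t(U(t)).$$

Starred quantities refer to an offline optimum, whose cost is ${\rm OPT}$. Every relaxed schedule satisfies

$$c_m\theta\, m\le{\rm Com}.\tag{1}$$

An online algorithm decides slot $t$ knowing $\varphi_s$ for all $s\le t+\omega$. Its competitive ratio is the supremum over inputs of its cost divided by ${\rm OPT}$. For a randomized algorithm, we use the expected cost on a fixed input.

A *fleet* is a tuple $(N,L,R_{\rm up},R_{\rm dw},T_{\rm on},T_{\rm off},\beta,c_m)$. Its *optimal price-independent ratio* ${\sf CR}^*(\omega)$ is the supremum, over $c_o$, $c_g$, $\eta$ and $P_{\max}$, of the best deterministic competitive ratio.

**Remark**: Our schedules are indexed by $\mathbb Z$ and are on in finitely many slots. A generator may thus ramp before slot 1, and it pays to complete its run after slot $T$. In [13], generators are off in slot 0 and costs stop at slot $T$.

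To pass to that convention, give the algorithm zero demand in slots $1,\dots,\omega$, so that it stays off before slot 1. Add for each generator a run that starts in slot 1 and produces as much as possible in those slots. Then fill at most one short gap per generator. Conversely, an offline schedule for [13] becomes one of ours once its last runs are completed. Both changes cost an amount independent of $T$, the demands and $P_{\max}$. Our lower bound constructions do not use the initial state and can be repeated, so additive constants do not affect them.

## 3 Shortest Look-ahead Case

### 3.1 The Look-ahead Threshold

Suppose that a generator's gap begins in slot $t$. It cannot return to full output before slot $t+\omega^*+1$. With a window shorter than $\omega^*$, every shutdown therefore exposes the microgrid to a spike that it has not yet seen.

**Theorem 1.** *Fix a fleet, a value of $c_o$, and a window $\omega<\omega^*$. As $P_{\max}\to\infty$, every randomized online algorithm has competitive ratio $\Omega(\sqrt{P_{\max}})$.*

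*Proof.* See Appendix A. ∎

For the upper bounds, we first remove the minimum off period. We say that a rule for constructing a relaxed schedule has *reach* $r$ if its decisions in slot $s$ depend only on $\varphi_t$ for $t\le s+r$.

**Lemma 1.** *Take a relaxed schedule of reach $r$, and keep each generator on, at zero output, throughout every gap shorter than $T_{\rm off}$. The result is feasible and can be executed with look-ahead $r+T_{\rm off}-1$. The cost ${\rm Com}$ grows by a factor of at most $\mu$, and the other costs do not change.*

*Proof.* In slot $s$, the relaxed schedule is known through slot $s+T_{\rm off}-1$. This shows whether a gap beginning at $s$ is short. Filling a gap adds at most $c_m(T_{\rm off}-1)-\beta\le(\mu-1)c_m\theta$. There are at most $m$ gaps, so (1) gives the claim. ∎

It therefore suffices to construct good relaxed schedules of reach $K_{\rm up}-1$. Define the *tent* of height $z\in[0,L]$ with apex $t$ by

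$$\Lambda_{t,z}(s)=\begin{cases}[z-R_{\rm up}(t-s)]^+,& s\le t,\\ [z-R_{\rm dw}(s-t)]^+,& s\ge t.\end{cases}$$

It is the least output sequence that obeys the ramping limits and delivers $z$ in slot $t$. It vanishes before slot $t-K_{\rm up}+1$. Pointwise maxima and averages of output sequences preserve the ramping limits.

### 3.2 Single Generator Case

Our first algorithm, **TRACK**, follows the optimum of the input seen so far, under a modified cost. We choose this cost so that the optimum can only grow as more demand is revealed.

**Lemma 2.** *Let each variable $q_i$ range over a compact subset of $\mathbb R_{\ge0}$ containing 0. Let*
$$C(q)=\sum_e\max_i c_{e,i}(q_i)$$
*be a finite sum, where each $c_{e,i}$ is nondecreasing, lower semicontinuous and zero at 0. Nonnegative, continuous, nonincreasing functions $f_1,f_2,\dots$ are revealed in order. One can choose $q_i$ as soon as $f_i$ is revealed, so that*
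$$\sum_i f_i(q_i)\le F^*\quad\text{and}\quad C(q)\le F^*,\qquad\text{where } F^*=\min_v\Big\{C(v)+\sum_i f_i(v_i)\Big\}.$$

*Proof.* Let $F_i(v)=C(v)+\sum_{j\le i}f_j(v_j)$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Each term $g$ of $C$ satisfies $g(v\vee w)=\max\{g(v),g(w)\}$ and $g(v\wedge w)\le\min\{g(v),g(w)\}$. Hence
$$F_i(v\vee w)+F_i(v\wedge w)\le F_i(v)+F_i(w).$$

Start with $q^0=0$. Given a minimizer $q^{i-1}$ of $F_{i-1}$, take a minimizer $v$ of $F_i$ that vanishes beyond coordinate $i$, and set $q^i=v\vee q^{i-1}$. The inequality above gives $F_{i-1}(q^i)\le F_{i-1}(v)$. Since $f_i$ is nonincreasing, $q^i$ also minimizes $F_i$.

Choose $q_i=q^i_i$. Then $\min F_i\ge\min F_{i-1}+f_i(q_i)$, and summing gives the first claim. The chosen vector is dominated by the last $q^i$, which gives the second. ∎

Next we approximate ${\rm Com}$ by a cost of this form. Put

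$$E=\max\{T_{\rm on},\lceil\beta/c_m\rceil\},\qquad \hat c=\tfrac12\big(c_m+\beta/E\big)\le c_m .$$

For a set $Z$ of slots, let $Z^\to=Z+[0,E-1]$.

**Lemma 3.** *(i) A generator that is on exactly in $Z^\to$ respects $T_{\rm on}$ and contributes at most $2\hat c\,|Z^\to|$ to ${\rm Com}$.*

*(ii) For every integer $d\ge0$,*
$$\hat c\sum_{n=1}^N\Big|\big(\{t:x^*(t)\ge n\}+[-d,d]\big)^\to\Big|\le\Big(1+\frac{2d}{\theta}\Big){\rm Com}^*.$$

*Proof.* (i) Every run has at least $E$ slots, so the cost per on-slot is at most $c_m+\beta/E$.

(ii) A slot $s$ is counted on the left at most as often as there are offline runs $J$ with $s\in J+[-d,d+E-1]$. The left side is therefore at most $\hat c\sum_J(|J|+E-1+2d)$. By (1), it remains to show that
$$\hat c(\ell+E-1)\le\beta+c_m\ell\qquad\text{for all }\ell\ge T_{\rm on}.$$
We have $2\hat cE=\beta+c_mE$. This gives the inequality at $\ell=E$ if $E=T_{\rm on}$, and at $\ell=1$ if $E=\lceil\beta/c_m\rceil$. It persists for larger $\ell$ because $\hat c\le c_m$. ∎

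For $q\in[0,NL]^T$, define the layers $q_t^{(n)}=\min\{L,[q_t-(n-1)L]^+\}$, and set

$$u_n[q]=\max_t\Lambda_{t,q_t^{(n)}},\qquad C(q)=\sum_n\Big(\hat c\,\big|({\rm supp}\,u_n[q])^\to\big|+c_o\sum_s u_n[q](s)\Big).\tag{2}$$

> **Algorithm 1: TRACK**
> 1. Choose each $q_t$ by Lemma 2, with the cost (2) and $f_t=\varphi_t$.
> 2. Give generator $n$ the output $u_n[q]$, and keep it on in $({\rm supp}\,u_n[q])^\to$.
> 3. Fill the short gaps as in Lemma 1.

**Theorem 2.** *Suppose that $N=1$ or $R_{\rm up}=R_{\rm dw}=L$. With look-ahead $\omega^*$, TRACK is $(1+2\mu)$-competitive. In particular, it is 3-competitive if $\beta\ge c_m(T_{\rm off}-1)$.*

*Proof.* See Appendix B. ∎

The lower bound of 3 from [13] persists for slow generators and any fixed window.

**Theorem 3.** *Fix $\omega$ and all the fleet parameters except $\beta$. Then ${\sf CR}^*(\omega)\ge3-o(1)$ as $\beta\to\infty$.*

*Proof.* See Appendix C. ∎

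### 3.3 Multiple Generator Case

In a fleet with ramping limits, layering can be far from optimal. Sharing a spike among $k$ generators can reduce the fuel burnt on the ramps by a factor of about $k$. The algorithm must therefore decide both how much to produce and how many generators should share the work.

Our algorithm **FILL** invests in both at equal rates. Generator $n$ has a counter $z_n\in[-\theta R,L]$, initially $-\theta R$. A negative value measures progress towards a startup, as the counter of CHASE does. A positive value is a planned output. Define

$$H=\min\{L,\;c_m/c_o\},\qquad \Psi(z)=\sum_{j\ge0}[z-jR]^+ .$$

Below the height $H$, fuel costs no more than being on. The quantity $c_o\Psi(z)$ is the fuel cost of descending from $z$ at rate $R$. At every moment we write

$$q=\sum_n[z_n]^+,\qquad k=|\{n:z_n\ge H\}|.$$

> **Algorithm 2: FILL, processing $\varphi_t$**
> 1. *Leak*: set $z_n\leftarrow\max\{-\theta R,\,z_n-R\}$ for all $n$.
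> 2. Run a continuous clock $\xi$ from 0 until $\xi=3\varphi_t(q)$. While it runs, do both of the following.
>    - (a) If $k<N$, raise $z_{k+1}$ at speed $R/c_m$.
>    - (b) If $k\ge1$ and $z_k<L$, raise the smallest of $z_1,\dots,z_k$, moving ties together, so that $c_o\sum_{n\le k}\Psi(z_n)$ grows at unit speed.
> 3. Record the final values as $z_n(t)$, $q_t$ and $\xi_t$.

All steps preserve the order $z_1\ge\dots\ge z_N$. The clock stops because $\varphi_t$ is continuous and bounded.

The counters define a schedule as follows. Generator $n$ produces

$$u_n(s)=\max_{t\ge s}\,[z_n(t)-R_{\rm up}(t-s)]^+ .\tag{3}$$

A *spell* of generator $n$ begins at any slot with $z_n(t)>0$ that is not already in a spell. It continues for as long as $z_n(t)>-(\theta-1)R$. The generator is on during its spells and whenever $u_n>0$. Finally, we fill the short gaps as in Lemma 1.

**Theorem 4.** *For every fleet, FILL is $(19+12\mu)$-competitive with look-ahead $\omega^*$. In particular, it is 31-competitive if $\beta\ge c_m(T_{\rm off}-1)$.*

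*Proof.* See Appendix D. ∎

By Theorems 1 and 4, ${\sf CR}^*(\omega)$ is finite if and only if $\omega\ge\omega^*$.

**Remark**: (i) The proof considers the moments when FILL plans less output than the optimum produces. If the optimum has more than $k$ generators on, we charge rule (a) to it. Otherwise the optimum cannot change its output faster than $k$ generators can, and we charge rule (b) to its fuel.

(ii) FILL chooses $q_t$ without any future information. It needs look-ahead only to deliver $q_t$ on time, so ideal storage can replace the forecast. Take an initially full, lossless battery of capacity $NL\omega^*$ with no rate limits, and a similar heat store $\eta$ times as large. Deliver $q_t$ from storage, run the generators $\omega^*$ slots late, and discard any surplus. The battery's deficit is at most the sum of the last $\omega^*$ values of $q_t$, and it is eventually repaid. This gives the ratio $19+12\mu$ with no look-ahead, against the offline optimum *without* storage.

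## 4 Long Look-ahead Case

A longer window brings the guarantee close to 3 for every fleet. The required window does not grow with $N$, $\beta$ or the prices.

**Theorem 5.** *For every fleet and every $\omega\ge8\tau$,*
$${\sf CR}^*(\omega)\le3+O\Big(\sqrt{\frac{\tau}{\omega}}+\frac{T_{\rm off}^2}{\theta\,\omega}\Big),$$
*where the implied constant is absolute.*

*Proof.* See Appendix E. ∎

This algorithm solves offline problems on windows of length at most $\omega$. We make no claim about its running time.

One might expect a window of a few times $\tau$ to always give a universal constant. The next theorem shows that it does not.

**Theorem 6.** *Let $\kappa=T_{\rm off}^2/\big(\theta(\omega+4T_{\rm off})\big)$. Suppose that $c_o\le c_m/L$ and that $P_{\max}$ is sufficiently large. Then every randomized online algorithm has competitive ratio*

*(a) at least $\kappa/36$, if $N\ge2$, $R_{\rm dw}\le L/2$ and $T_{\rm on}\ge2(K_{\rm up}+K_{\rm dw}-1)$;*

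*(b) at least $\sqrt\kappa/6$, if $N=1$ and $T_{\rm on}\ge K_{\rm up}+K_{\rm dw}$.*

*Proof.* See Appendix F. ∎

The construction places peaks $T_{\rm on}+T_{\rm off}$ slots apart. A generator can then move its cycle earlier only by staying on through a whole off period. The adversary continues beyond the window before it reveals which timing was right. Part (b) shows that the ratio 3 in Theorem 2 needs some condition on $T_{\rm off}$.

**Corollary 1.** *For the fleets of Theorem 6(a), ${\sf CR}^*(\omega)$ is infinite for $\omega<\omega^*$, and*
$${\sf CR}^*(\omega)=\Theta\Big(1+\frac{T_{\rm off}^2}{\theta(\omega+1)}\Big)\qquad\text{for }\omega\ge\omega^*,$$
*with absolute implied constants. The same holds for randomized algorithms.*

*Proof.* Theorem 1 covers $\omega<\omega^*$. Otherwise $\omega+1\ge T_{\rm off}$, and Theorem 6(a) gives the lower bound.

If $T_{\rm off}\le\theta$, then $\mu\le2$ and Theorem 4 gives the upper bound. If $T_{\rm off}>\theta$, then $\tau=T_{\rm off}$. We use Theorem 5 for $\omega\ge8T_{\rm off}$. For smaller $\omega$, we use Theorem 4 with $\mu\le1+T_{\rm off}/\theta$. ∎

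## 5 Related Work

The model, the startup counter and the layering of demand come from Lu et al. [13]. Hajiesmaili et al. [8] add randomization and interval forecasts. Menati et al. [14] improve the use of look-ahead for fast generators and allow different capacities. For slow generators they refer to the adjustment in [13]. To our knowledge, no price-independent ratio was known for the full **MCMP**.

The closest work on ramping is by Zhang et al. [17]. They study peak-aware dispatch without startup costs or minimum periods. They show that ramping forces a large ratio without forecasts, and they use a short window to overcome it. Badiei et al. [3] and Shi et al. [15] study ramp constraints in online convex optimization, where there are no on/off decisions.

Several of our tools have earlier sources. Following prefix optima underlies lazy capacity provisioning [12, 1]. Albers and Quedenfeld [2] combine it with a fixed holding time, as TRACK does. Lemma 2 is a rent-or-buy argument based on the monotonicity of submodular minimizers [16]. Spending equally on all the ways to meet a constraint is standard in online covering [10], and balancing movement against the remaining cost appears in [4, 6]. Appendix E uses averaging over offsets [11] and a shifting argument in the style of [9]. Appendix C adapts the adversary of [13] and the classical comparison with several offline schedules; see [5, 7].

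## 6 Conclusion

We have determined exactly how much look-ahead a fleet of identical slow generators needs for a price-independent guarantee. When $\beta\ge c_m(T_{\rm off}-1)$, this shortest window already gives a universal constant, and a single generator attains the fast-generator constant 3. When startups are cheap, a universal constant can require a window of order $T_{\rm off}^2/\theta$.

Several questions remain open. For fleets with ramping limits and $\mu=1$, we know only that the best constant at $\omega^*$ lies between 3 and 31. Our bounds for $T_{\rm off}\gg\theta$ are shown to match only for the fleets of Theorem 6(a). We have not evaluated the algorithms on traces or under forecast errors.

## Appendix

All the lower bounds use zero heat demand and the constant price $P=P_{\max}$.

### A Proof of Theorem 1

Let $\delta=L-(K_{\rm up}-1)R_{\rm up}>0$ and $M=\lceil\sqrt P\rceil$. Draw $\rho$ uniformly from $\{2,\dots,M+1\}$. Place demand $NL$ in slots 1 and $\rho+\omega+1$, and none elsewhere.

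Offline, each generator needs two runs of bounded length and at most one filled gap. Hence ${\rm OPT}\le C_0$, where $C_0$ does not depend on $P$ or $\rho$.

Fix the random choices of the algorithm, and run it on the input that has only the first demand. Let $r\ge1$ be the first slot in which generator 1 is off, possibly $r=\infty$. On the actual input, the algorithm makes the same decisions through slot $\rho$.

**Case 1**: $r=1$. The algorithm pays at least $PL$.

**Case 2**: $2\le r\le M+1$. With probability $1/M$ we have $\rho=r$. Generator 1 then cannot restart before slot $r+T_{\rm off}$. At the second demand, its current run has lasted at most $[\omega+2-T_{\rm off}]^+\le K_{\rm up}-1$ slots. The algorithm pays at least $P\delta$.

**Case 3**: $r>M+1$. The algorithm pays at least $c_m\rho$.

In every case, the expected cost is at least $\min\{P\delta/M,\;c_mM/2\}=\Omega(\sqrt P)$. Averaging over the algorithm's random choices, some fixed $\rho$ achieves this bound. ∎

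### B Proof of Theorem 2

The cost (2) has the form required by Lemma 2. For each pair $(n,s)$ it has the two terms

$$\max_t c_o\Lambda_{t,q_t^{(n)}}(s)\qquad\text{and}\qquad\max_t\hat c\cdot\mathbf 1\big\{s\in({\rm supp}\,\Lambda_{t,q_t^{(n)}})^\to\big\}.$$

Step 2 of TRACK gives a relaxed schedule of reach $K_{\rm up}-1$, with $U(t)\ge q_t$. By Lemmas 1, 2 and 3(i), TRACK needs look-ahead $\omega^*$ and pays at most

$$\sum_t\varphi_t(q_t)+2\mu\,C(q)\le(1+2\mu)F^* .$$

It remains to show that $F^*\le{\rm OPT}$. Take $v_t=U^*(t)$ for $t\in[1,T]$. We claim that

$$\sum_n u_n[v]\le U^*\qquad\text{and}\qquad{\rm supp}\,u_n[v]\subseteq\{t:x^*(t)\ge n\}.$$

For $N=1$, this holds because the optimal output dominates its own tents. Without ramping limits, each tent occupies one slot, and $U^*(t)>(n-1)L$ implies $x^*(t)\ge n$.

Lemma 3(ii) with $d=0$ now gives $C(v)\le{\rm Com}^*+{\rm Fuel}^*$. Hence $F^*\le{\rm OPT}$. ∎

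### C Proof of Theorem 3

Take $c_o=c_m/L$, and divide time into rounds of $M=\tau+\omega+2$ slots. Call a round *active* if all the algorithm's generators are off in its first slot $t$. In an active round, the adversary places demand $R$ in slot $t+\omega+1$. There is no other demand. Put $\pi=PR$.

Suppose that there are $n_0$ active rounds and $n_1$ other rounds, and that the algorithm makes $m$ startups. An active round without a startup costs $\pi$. Any other round without a shutdown costs at least $c_mM$. So the algorithm's cost satisfies

$${\rm ALG}\ge(\beta-\pi-c_mM)\,m+\pi n_0+c_mMn_1 .$$

Consider three feasible schedules. The first is never on. The second keeps one generator on throughout. The third keeps one generator on exactly in the active rounds. The third has at most $m+1$ runs, because the algorithm makes a startup whenever an active round is followed by an inactive one. Adding the three costs gives

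$$3\,{\rm OPT}\le2\beta+\beta m+(\pi+4c_mM)n_0+c_mMn_1 .$$

Choose $P$ so that $\pi=\sqrt{\beta c_m}$. As $\beta\to\infty$, we obtain $3\,{\rm OPT}\le(1+o(1)){\rm ALG}+2\beta$. For a fixed large $\beta$, ${\rm ALG}$ grows without bound with the number of rounds, so the term $2\beta$ is negligible. ∎

### D Proof of Theorem 4

Let $Y=\sum_t\xi_t$ be the total clock time. We bound the cost of FILL by $Y$, and then bound $Y$ by ${\rm OPT}$.

**Lemma 4.** *Let $f:\mathbb Z\to\mathbb R_{\ge0}$ have finite support and satisfy $f(t+1)\ge f(t)-R$. For $R'\ge R$, put*
$$\bar f(s)=\max_{t\ge s}[f(t)-R'(t-s)]^+.$$
*For every $\lambda\ge0$, the set $\{\bar f>\lambda\}$ is covered by extending each maximal interval $I$ of $\{f>\lambda\}$ to the left by $|I|-1$ slots. Consequently $\sum_s\bar f(s)\le2\sum_sf(s)$.*

*Proof.* Suppose that $f(t)-R'd>\lambda$ for an integer $d\ge0$. Then $f>\lambda$ on $[t,t+d]$. Hence $d\le|I|-1$ for the interval $I$ that contains $t$. The last claim follows by integrating over $\lambda$. ∎

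**Lemma 5.** *Before gap filling, the schedule of FILL is relaxed, has reach $K_{\rm up}-1$, and satisfies*
$${\rm Ext}\le Y/3,\qquad{\rm Com}\le4Y,\qquad{\rm Fuel}\le6Y.$$

*Proof.* Put $f_n(t)=[z_n(t)]^+$, so that $f_n(t+1)\ge f_n(t)-R$. By (3),
$$u_n(s)=\max\{f_n(s),\,u_n(s+1)-R_{\rm up}\}.$$
Both ramping limits follow. Only the slots $t\le s+K_{\rm up}-1$ matter in (3), which gives the reach. Since $U(t)\ge q_t$, we have ${\rm Ext}\le\sum_t\varphi_t(q_t)=Y/3$.

Call slot $t$ *positive* for generator $n$ if $z_n(t)>0$. In that case $z_n(t+j)>-jR$ for all $j\ge0$. A spell therefore continues for at least $\lfloor\theta\rfloor-1$ slots after its last positive slot, and its length is at least $\lfloor\theta\rfloor\ge T_{\rm on}$. Each maximal interval of ${\rm supp}\,u_n$ ends in a positive slot. Hence every run contains a spell, and the schedule is relaxed.

**Step 1** (Length of the spells): Let $S$ be the total length of all spells. Each slot of a spell is followed by a leak of exactly $R$. Thus $RS$ is at most the total amount by which the counters are raised.

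Rule (a) raises them at speed $R/c_m$. Rule (b) acts only if $H=c_m/c_o<L$, and only at heights $z\ge H$. At those heights, the right derivative of $c_o\Psi$ is at least $c_oz/R\ge c_m/R$. So rule (b) also raises the counters at a total speed of at most $R/c_m$. Therefore

$$c_mS\le2Y.\tag{4}$$

**Step 2** (Commitment cost): Consider a spell with $\ell_+$ positive slots and $\ell_-$ other slots. Its startup costs $\beta\le c_m\lfloor\theta\rfloor\le c_m(\ell_-+1)$. By Lemma 4 with $\lambda=0$, ramping up to its positive slots adds at most $\ell_+-1$ on-slots. The spell thus accounts for at most

$$c_m\big[(\ell_-+1)+(\ell_++\ell_-)+(\ell_+-1)\big]=2c_m(\ell_++\ell_-).$$

By (4), ${\rm Com}\le2c_mS\le4Y$.

**Step 3** (Fuel cost): Consider the nonnegative quantity $c_o\sum_n\Psi(z_n-H)$, which is initially zero. A leak lowers it by $c_o\sum_n[z_n-H]^+$. Rule (a) does not change it. Rule (b) raises it at speed at most 1, because $\Psi$ is convex. Hence $c_o\sum_{n,t}[z_n(t)-H]^+\le Y$.

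Since $c_oH\le c_m$ and every positive slot lies in a spell,
$$c_o\sum_{n,t}f_n(t)\le c_mS+Y\le3Y.$$
Lemma 4 now gives ${\rm Fuel}\le6Y$. ∎

**Lemma 6.** $Y\le3\,{\rm OPT}$.

*Proof.* We classify the moments at which the clock for $\varphi_t$ runs into three types.

**(Type-1)**: $q\ge U^*(t)$. If such a moment occurs, then $q_t\ge U^*(t)$, and so $\xi_t=3\varphi_t(q_t)\le3\varphi_t(U^*(t))$. The total type-1 time is at most $3\,{\rm Ext}^*$.

**(Type-2)**: $q<U^*(t)$ and $k<x^*(t)$. Put $g_n(t)=\min\{H,[U^*(t)-(n-1)H]^+\}$, and define

$$\Phi=\sum_{n=1}^N\Big(\mathbf 1\{n\le x^*(t)\}\,[-z_n]^+ +\big[g_n(t)-[z_n]^+\big]^+\Big).$$

This potential is nonnegative, and it is zero before the first offline run. Raising a counter never increases it.

At a type-2 moment, rule (a) raises $z_n$ for $n=k+1\le x^*(t)$. We have $[z_n]^+<H$ and $kH+[z_n]^+\le q<U^*(t)$, so $[z_n]^+<g_n(t)$. Whatever the sign of $z_n$, the potential therefore falls at speed at least $R/c_m$.

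Between slots $t-1$ and $t$, we first update the offline quantities and then apply the leak. The update adds at most

$$\theta R\,[x^*(t)-x^*(t-1)]^+ +[U^*(t)-U^*(t-1)]^+ .$$

The leak adds at most $R$ to each term with $n\le\max\{x^*(t),\lceil U^*(t)/H\rceil\}$, and the other terms are zero. We have

$$c_m\max\{x^*(t),\lceil U^*(t)/H\rceil\}\le c_mx^*(t)+c_oU^*(t).$$

For $H=L$, this follows from $U^*\le Lx^*$. For $H=c_m/c_o$, it holds because $U^*>0$ implies $x^*\ge1$.

Next, $\sum_t[x^*(t)-x^*(t-1)]^+\le m^*$. The total increase of $U^*$ is at most $R_{\rm up}\sum_tx^*(t)$. It equals the total decrease, which is at most $R_{\rm dw}\sum_tx^*(t)$. So it is at most $R\sum_tx^*(t)$.

Multiplying all the increases of $\Phi$ by $c_m/R$ and using (1), we bound the total type-2 time by

$$c_m\theta m^*+2c_m\sum_tx^*(t)+{\rm Fuel}^*\le3\,{\rm Com}^*+{\rm Fuel}^* .$$

**(Type-3)**: $q<U^*(t)$ and $k\ge x^*(t)$. Here $q<kL$, so $k\ge1$ and $z_k<L$. Thus rule (b) is acting. Define

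$$\bar U(s)=\sum_n\max_{t'\le s}\,[u_n^*(t')-(s-t')R]^+ .$$

If $R=R_{\rm dw}$, then $\bar U=U^*$. If $R=R_{\rm up}$, then Lemma 4 applies to each $u_n^*$ with time reversed. In both cases, $c_o\sum_s\bar U(s)\le2\,{\rm Fuel}^*$.

While $\varphi_t$ is being processed, define for each $s\ge t$

$$V(s)=\sum_n[z_n-(s-t)R]^+ .$$

For fixed $s$, this quantity never decreases, because the leak at the next slot is offset by the change in $t$. Also, $\sum_{s\ge t}V(s)=\sum_n\Psi(z_n)$. The type-3 time therefore equals $c_o$ times the total growth of all the $V(s)$ that rule (b) causes at type-3 moments.

Put $d=s-t$. Rule (b) increases $V(s)$ only if $z_k\ge dR$. At a type-3 moment, this implies

$$V(s)\le q-kdR<U^*(t)-x^*(t)\,dR\le\bar U(s).$$

So the growth of $V(s)$ counted above is at most $\bar U(s)$. The total type-3 time is at most $2\,{\rm Fuel}^*$.

Adding the three bounds gives $Y\le3({\rm Ext}^*+{\rm Com}^*+{\rm Fuel}^*)$. ∎

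By Lemmas 1, 5 and 6, FILL needs look-ahead $\omega^*$ and pays at most
$$(4\mu+6+\tfrac13)\,Y\le(19+12\mu)\,{\rm OPT}.\qquad∎$$

### E Proof of Theorem 5

Let $M=\lfloor\omega/4\rfloor\ge2\tau$. For an interval $W$, write $\widetilde W=W+[-\tau,\tau]$.

**Case 1**: $\theta>M$. Then $\mu=1$. Put $w=\lceil\sqrt{\tau M}\rceil\le M$, and consider all the windows $W=(i-w,i]$ that meet $[1,T]$, in increasing order of $i$.

**Step 1** (The algorithm): For $k\in\{0,\dots,N\}$, let $D_W(k)$ be the minimum of

$$c_o\sum_sU(s)+\sum_{t\in W}\varphi_t(U(t))$$

over the outputs of generators $1,\dots,k$, subject only to the capacity and ramping limits. The function $D_W$ is nonincreasing. Replacing each output by the maximum of its tents with apex in $W$, we may choose a minimizer supported in $\widetilde W$.

Apply Lemma 2 to the variables $k_W$, with

$$f_W=\frac{D_W}{w},\qquad C(k)=\hat c\sum_n|Z_n^\to|,\qquad Z_n=\bigcup_{W:\,k_W\ge n}\widetilde W .$$

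Keep generator $n$ on in $Z_n^\to$. For each residue of $i$ modulo $w$, take the pointwise maximum of that generator's outputs in the chosen minimizers. Then average these $w$ output sequences.

Each residue class of windows covers $[1,T]$. By convexity, ${\rm Fuel}+{\rm Ext}\le\sum_WD_W(k_W)/w$. By Lemmas 2 and 3(i), the total cost is at most $3F^*$. The reach is at most $w+\tau$, so Lemma 1 applies within look-ahead $\omega$.

**Step 2** (Bounding $F^*$): Take $k_W=\max_{t\in W}x^*(t)$. Lemma 3(ii) with $d=w+\tau$ gives
$$C(k)\le\Big(1+\frac{2(w+\tau)}{\theta}\Big){\rm Com}^*.$$

To bound $D_W(k_W)$, share $U^*(t)$ equally among $k_W$ generators for $t\in W$. (If $k_W=0$, there is nothing to share.) This obeys the capacity and ramping limits, since at most $k_W$ offline generators are on in any slot of $W$. Outside $W$, let the outputs fall to zero as fast as the limits allow. At distance $j$ after the last slot $i$ of $W$, the total output is

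$$[U^*(i)-k_WjR_{\rm dw}]^+\le U^*(i+j),$$

and the same argument applies before $W$. Hence
$$D_W(k_W)\le\sum_{t\in W}\varphi_t(U^*(t))+c_o\sum_{s\in\widetilde W}U^*(s).$$

Each slot lies in at most $w$ windows $W$ and in at most $w+2\tau$ intervals $\widetilde W$. Therefore

$$F^*\le\Big(1+\max\Big\{\frac{2\tau}{w},\frac{2(w+\tau)}{M}\Big\}\Big){\rm OPT}=\big(1+O(\sqrt{\tau/\omega})\big){\rm OPT}.$$

**Case 2**: $\theta\le M$. For $j\in\mathbb Z$, put $W_j=(2jM,(2j+3)M]$. Let $S_j$ be an optimal feasible schedule for the input restricted to $W_j$, and let ${\rm OPT}_j$ be its cost.

**Step 1** (The window optima): Any feasible schedule can be *truncated* to $W_j$. Delete the runs that miss $W_j$, intersect the others with $\widetilde W_j$, and replace each output by the maximum of its tents with apex in $W_j$. A shortened run keeps more than $\tau$ slots, and gaps only grow. The result is feasible and has the same outputs in $W_j$. In particular, we may assume that $S_j$ is off outside $\widetilde W_j$.

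Now truncate the global optimum to every $W_j$. Each slot lies in at most two of the intervals $\widetilde W_j$. A run of length $\ell$ meets at most $2+\ell/M$ windows, and $\beta\ell/M\le c_m\ell$. Hence

$$\sum_j{\rm OPT}_j\le3\,{\rm OPT}.\tag{5}$$

**Step 2** (Choosing the cuts): Call a run *near* slot $s$ if it meets $[s-T_{\rm off},s+T_{\rm off}]$. Among the $M$ slots of $W_j\cap W_{j+1}$, choose a slot $s_j$ that minimizes the number $\nu_j$ of runs of $S_j$ and $S_{j+1}$ near it.

A run of length $\ell$ is near $\ell+2T_{\rm off}$ slots. Averaging over the choices of $s_j$, and using (1) and (5), we obtain

$$\sum_j\nu_j\le\frac{6}{c_mM}\Big(1+\frac{2T_{\rm off}}{\theta}\Big){\rm OPT}.\tag{6}$$

Put $I_j=(s_{j-1},s_j]\subseteq W_j$. Keep the runs of $S_j$ that meet $I_j$, together with their outputs. For each generator, take the pointwise maximum over $j$ of the kept statuses and outputs. This gives a relaxed schedule of cost at most $\sum_j{\rm OPT}_j$.

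**Step 3** (Short gaps): Consider a gap shorter than $T_{\rm off}$ in this schedule. It is preceded by a kept run $J$ of some $S_i$ and followed by a kept run $J'$ of some $S_j$. Since $S_i$ is feasible, $i\ne j$.

Suppose that $J$ is near neither $s_{i-1}$ nor $s_i$. Then $J$ lies in $I_i$, and so does the first slot of $J'$. Since $J'$ also meets $I_j$, it contains $s_{j-1}$ or $s_j$.

Every short gap therefore borders a run counted in (6), so there are at most $2\sum_j\nu_j$ such gaps. Each costs at most $c_mT_{\rm off}$ to fill. The final cost is at most

$$\Big(3+\frac{12\,T_{\rm off}}{M}+\frac{24\,T_{\rm off}^2}{\theta M}\Big){\rm OPT},$$

which is within the claimed bound.

**Step 4** (Look-ahead): The schedule $S_j$ affects slot $s$ only if $s>2jM-\tau$. Both $S_j$ and $s_{j-1}$ are determined by the input through slot $(2j+3)M$.

Whether a run of $S_j$ containing $s$ is kept depends on $s_j$ only if $s>(2j+2)M$. The cut $s_j$ is determined by the input through slot $(2j+5)M$.

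The reach is thus at most $3M+\tau$. Gap filling needs look-ahead at most $3M+2\tau\le\omega$. ∎

### F Proof of Theorem 6

We shift time so that the first demand is in slot 0. We may assume that $T_{\rm off}\ge\theta$, since otherwise $\kappa<1$. Put

$$\Pi=T_{\rm on}+T_{\rm off},\qquad J=\lceil\omega/\Pi\rceil+1,\qquad t_0=K_{\rm up}+K_{\rm dw}-1,$$

$$Q=J\Pi+T_{\rm off},\qquad G=2(J+2)c_m\theta .$$

Since $J+2\le\omega/T_{\rm off}+4$, we have

$$c_mT_{\rm off}/G\ge\kappa/2.\tag{7}$$

Every input below has *peaks* of demand $NL$ in slots $0,\Pi,\dots,J\Pi$. We use three facts.

*Cheap patterns.* The pattern with *phase* $e$ has the runs $[e-T_{\rm on}+1,e]+j\Pi$ for $0\le j\le J+1$. It is feasible and costs at most $G$ per generator, including fuel. If $K_{\rm dw}-1\le e\le T_{\rm on}-K_{\rm up}$, it can deliver $L$ at every peak and in slot $Q+e+K_{\rm up}$.

*Shortfalls.* Given the on/off decisions, the largest possible total output in a slot belongs to a finite set that depends only on the fleet. So there is a $\delta>0$ with the following property. If the decisions cannot meet one of the fixed demand levels used below, the shortfall is at least $\delta$. We call this a *failure*, and we take $P\ge Nc_mT_{\rm off}/\delta$.

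*Bridging.* A generator *bridges* if it is on for $T_{\rm off}$ consecutive slots between slot 0 and the last demand. This costs at least $c_mT_{\rm off}$. Suppose that the last demand comes after slot $Q$. Consider a generator that is on at all the peaks and does not bridge, and let its run through slot 0 end in slot $e$. Its runs through successive peaks are distinct, and their ends are at least $\Pi$ apart. If it is on at the last demand, it is in a further run, which therefore

$$\text{starts no earlier than slot } Q+e+1.\tag{8}$$

**Part (a).** Put $i=\lfloor L/(2R_{\rm dw})\rfloor\ge1$ and $r=iR_{\rm dw}\in(L/4,L/2]$. Add a demand of $Nr$ in slot $t_0$. Then choose one of two endings with equal probability:

- **A**: demand $\lfloor N/2\rfloor L$ in slot $Q+t_0$;
- **B**: demand $NL$ in slot $Q+t_0+i-1+K_{\rm up}$.

**Step 1** (Offline cost): For A, give $\lfloor N/2\rfloor$ generators the phase $K_{\rm dw}-1$. They meet the last demand. Give the others the phase $t_0+K_{\rm dw}-1$. They deliver $\lceil N/2\rceil L\ge Nr$ in slot $t_0$.

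For B, give every generator the phase $t_0+i-1$. Each then delivers $r$ in slot $t_0$ and $L$ at the last demand.

All these phases are in the allowed range, because $T_{\rm on}\ge2t_0$ and $i\le K_{\rm dw}$. Thus ${\rm OPT}\le NG$ for both endings.

**Step 2** (Online cost): Fix the algorithm's random choices. We claim that its costs on the two inputs add up to at least $Nc_mT_{\rm off}/9$. This is immediate if it fails on either input, so suppose that it fails on neither.

Every generator is then on at all the peaks. Let $e_n$ be the end of generator $n$'s run through slot 0. Call the generator *early* if $e_n<t_0$, and *late* if $e_n\ge t_0+i$. These labels are decided by slot $t_0+i$. Since $i+\omega<Q$, the ending is not yet visible then, so the labels are the same on both inputs. Let $n_E$ and $n_L$ be the numbers of early and late generators.

In slot $t_0$, an early generator is off, because $T_{\rm off}\ge T_{\rm on}>t_0$. A generator that is neither early nor late delivers at most $r$. Hence $Ln_L+r(N-n_E-n_L)\ge Nr$, which gives

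$$n_L\ge\frac{r}{L-r}\,n_E\ge\frac{n_E}{3}.$$

On input A, (8) shows that a generator which is not early must bridge in order to be on at the last demand. So at least $[\lfloor N/2\rfloor-n_E]^+$ generators bridge.

On input B, (8) shows that a late generator which does not bridge has at most $K_{\rm up}-1$ slots in which to ramp up for the last demand. It cannot reach $L$, so all $n_L$ late generators bridge.

The two counts add up to at least $\lfloor N/2\rfloor/3\ge N/9$, which proves the claim. The expected online cost is therefore at least $Nc_mT_{\rm off}/18$. By (7), the ratio is at least $\kappa/36$.

**Part (b).** We may assume that $G\le c_mT_{\rm off}$, since otherwise $\kappa<2$ by (7). Put $\pi=\sqrt{G\,c_mT_{\rm off}}$, so that $G\le\pi\le c_mT_{\rm off}$.

Add a small demand $\pi/P$ in slot $K_{\rm dw}$, with $P$ large enough that $\pi/P\le R_{\rm dw}$. Missing this demand costs $\pi$ and does not count as a failure. Input A ends with demand $L$ in slot $Q+t_0$. Input B has no demand after the peaks.

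The phase $K_{\rm dw}-1$ gives ${\rm OPT}\le G+\pi\le2\pi$ on A. The phase $K_{\rm dw}$ gives ${\rm OPT}\le G$ on B.

Consider the event that the generator is on throughout $[0,K_{\rm dw}]$. It is decided before the two inputs can be distinguished.

If the event occurs, then by (8) the algorithm must fail or bridge on A, and it pays at least $c_mT_{\rm off}$. If the event does not occur, then either the algorithm fails in slot 0, or its run through slot 0 ends in slot $K_{\rm dw}-1$. In both cases it pays at least $\pi$ on B.

One of these alternatives has probability at least $1/2$. By (7), the ratio is at least

$$\min\Big\{\frac{c_mT_{\rm off}}{4\pi},\ \frac{\pi}{2G}\Big\}=\frac14\sqrt{\frac{c_mT_{\rm off}}{G}}\ \ge\ \frac{\sqrt\kappa}{6}.\qquad∎$$
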